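# Cryptography Can Replace Interaction in Private Distributed Learning, but Only Against Small Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan and Feldman proved that exponentially many users are needed to learn a large-margin halfspace if each user sends a single locally private message. We ask what happens when the users may also rely on cryptography and on the honesty of most other users.

Our main result is that interaction then becomes unnecessary. Suppose that one-way functions exist and that each pair of users shares a key. Then every efficient statistical query algorithm, however adaptive, can be run in polynomial time with one simultaneous message from each user. The protocol is computationally differentially private against a server that controls an inverse-polynomial fraction of the users. It applies to gradient descent, and it learns halfspaces with margin $\gamma$ against a $\tilde\Omega(\gamma^3)$ fraction.

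We also show that a small fraction is unavoidable. Against a fraction $\beta\gg\gamma^2$, learning such halfspaces requires $\exp((\beta/\gamma^2)^{\Omega(1)})$ users, under every trusted setup and even for computational privacy. An inefficient protocol shows that the threshold $\gamma^2$ is tight.

## 1 Introduction

We consider a server that wants to learn from $n$ users. Each user holds one example and does not trust the server. The simplest protocols to operate are those in which every user uploads one message and goes offline. Most learning algorithms do not have this form, since what they ask about the data depends on what they have learned so far.

Under local differential privacy (LDP) this conflict is inherent. Non-interactive LDP protocols are equivalent to non-adaptive statistical query (SQ) algorithms [KLNRS11]. Smith, Thakurta and Upadhyay [STU17] and Daniely and Feldman [DF19] asked whether they can optimize convex losses and learn large-margin halfspaces. Dagan and Feldman [DF20] showed that both tasks require exponentially many users.

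Local privacy protects a user even if everybody else conspires against her. One can instead assume that only a fraction $\beta$ of the users collude with the server, and use secure computation. With a single message this meets a basic obstacle [HLP11]. The server can recompute the messages of its accomplices and run the protocol again, as often as it likes, against the same honest messages. So even an ideal cryptographic implementation of a private learner need not be private. One accomplice who changes a model update can make the honest users evaluate their gradients at a new point, and enough gradients reveal their data. Moreover, general one-message secure computation against coalitions already implies program obfuscation [BGI+14, HIKR23].

Can private learning be done efficiently with one message per user and standard cryptography? If so, how large a coalition can it withstand?

### 1.1 Our Results

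The answer to the first question is yes, for all SQ algorithms. The only setup is a public random string and a key for each pair of users, such as those derived from a Diffie–Hellman public-key directory. There is no second server, online committee or shuffler. Throughout, $\lambda$ is the security parameter.

**Theorem 1.** *Assume that one-way functions exist. Let $\mathcal A$ be a polynomial-time algorithm that makes $q$ adaptive, polynomial-time computable statistical queries of tolerance $\tau$. Let $\epsilon,\zeta,\tau\in[1/\mathrm{poly}(\lambda),1]$. There is a polynomial-time one-message protocol with pairwise keys and polynomially many users that has the following properties, for*
$$\beta=\Omega\Big(\frac{\epsilon\zeta\tau}{q\log(2/\tau)}\Big).$$

1. *It is computationally $\epsilon$-private against the server together with any $\beta n$ users.*
2. *On i.i.d. data, its output is within total variation distance $\zeta$ of the output of $\mathcal A$ with a valid oracle. This holds even if $\beta n$ users send nothing.*

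Each user sends one garbled circuit and at most $2n$ strings of $\lambda$ bits. The fraction $\beta$ does not decrease with $n$ or $\lambda$.

For halfspaces we take $X=\{-1,0,1\}^d\setminus\{0\}$. A distribution on $X\times\{\pm1\}$ has *margin* $\gamma$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma\|x\|_2$ on its support. A protocol *learns margin $\gamma$* if, on every such distribution, its hypothesis has expected error at most $1/4$. The hypothesis need not be a halfspace.

**Theorem 2.** *Assume that one-way functions exist. A polynomial-time one-message protocol with pairwise keys learns margin $\gamma$ from $\tilde O(\lambda/(\epsilon^2\gamma^5))$ users. It outputs a halfspace, and it is computationally $\epsilon$-private against a fraction $\beta=\Omega(\epsilon\gamma^3/\sqrt{\log(2/\gamma)})$ of the users.*

With two messages, an honest majority suffices for any private computation [BHNS20]. With one message, no setup and no cryptographic assumption gives even a small constant $\beta$. The *size* of a protocol is the total size of the circuits that run the users and the server and evaluate the hypothesis. The cost of the setup is not counted.

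**Theorem 3.** *There are constants $c,C>0$ for which the following holds whenever $C\gamma^2\le\beta\le1$ and $d\ge C\gamma^{-7/3}$. Suppose a one-message protocol of size $s$, with an arbitrary setup, learns margin $\gamma$. Suppose also that it is $(1,\frac1{24n})$-private against $\beta$-coalitions for tests of size $Csn^3$. Then*
$$n\ge c\exp\big(c(\beta/\gamma^2)^{1/6}\big).$$

The case $\beta=1$ shows that an exponential lower bound also holds for computational LDP. The threshold $\gamma^2$ is the right one when running time is ignored.

**Theorem 4.** *Let $\beta,\gamma,\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a one-message protocol with a trusted setup that learns margin $\gamma$, is $(\epsilon,\delta)$-private against $\beta$-coalitions for all tests, and has*
$$n=O\big(e^{O(\beta/\gamma^2)}\log(1/\delta)/(\epsilon\gamma^2)\big).$$

**Proof technique:** In Theorem 1, each user garbles the circuit that computes her randomized response from the answers to the earlier queries. She secret-shares its input labels among the users who answer those queries. A vote for an answer releases one share of the matching label. The two reconstruction thresholds are so high that the coalition can never reach both. Hence all reruns follow a single execution path, and each honest user answers only one query. The price is a narrow range of vote counts at which neither label is released. We place this range at random, so it is rarely hit.

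For Theorem 3 we put $\Theta(1/\beta)$ independent copies of the instance of [DF20] on disjoint coordinates. This reduces the margin only by a factor of order $\sqrt\beta$, and the users of each copy now form a legal coalition. A hybrid argument isolates one of them, and a Fourier bound turns the learner into an efficient test that recognizes her example.

**Convex loss optimization:** Lipschitz convex losses over the unit ball can be minimized to excess risk $\alpha$ with $\mathrm{poly}(d/\alpha)$ queries of inverse-polynomial tolerance [FGV17]. For losses with efficiently computable subgradients, Theorem 1 therefore gives an efficient one-message protocol for the optimization problem of [STU17]. It applies equally to non-convex gradient methods that tolerate inverse-polynomial errors.

**Secure aggregation:** The pairwise keys can be replaced by a single secure sum. See Section 7.

**Future work:** We do not determine the exact threshold for polynomial-time protocols. Up to logarithmic factors, it lies between $\gamma^3$ and $\gamma^2$. We also do not know whether Theorem 1 extends, under the same assumption, to private learners outside the SQ model.

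### 1.2 Related Work

One-message secure computation leaks the *residual function* obtained by fixing the honest inputs [HLP11]. Beimel et al. [BGI+14] achieve exactly this leakage for all functions, using correlated randomness and exponential communication. Efficient constructions for general functions use obfuscation, together with a public-key directory [HIJ+17] or a secure sum [HIKR23, BF24]. Bitansky, Erabelli, Garg and Ishai [BEGI25] show that one secure sum computes any finite function with statistical security against the server alone. These results do not by themselves make the residual function of a learner private.

Private sums can be computed with one message [SCR+11]. Exponential lower bounds in the collusion-robust shuffle model are known for parities [CU21, NY21], which are hard even for adaptive SQ algorithms. Those proofs use padding and a hybrid argument [BCJM21, CU21], and our hybrid step is modeled on them. They pass through pan-privacy, where gradient descent is possible, so they do not apply to halfspaces.

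Our protocol builds on several known ideas. Garbled next-message functions are used to collapse protocols to two rounds [GS18, BL18], where the first round commits the parties to their inputs. We have no such round and rely on intersecting quorums [MR98] instead. Random thresholds are used to make statistical queries replicable [ILPS22]. Theorem 4 follows the private selection approach to large-margin learning [NUZ20], and its analysis adapts that of noisy max with gaps [DWZK19].

## 2 Preliminaries

### 2.1 Models of Computation

**One-message protocols:** A data-independent setup produces a public string $\sigma_0$ and a secret $\sigma_i$ for each user. User $i$ sends a randomized message $M_i=R_i(z_i,\sigma_0,\sigma_i)$. The server computes its output from $\sigma_0$ and the messages. In the *pairwise key* setup, $\sigma_0$ is uniformly random and each pair of users shares an independent random string. This string can be expanded from $\lambda$ bits with a pseudorandom generator.

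The *view* of a coalition $B\subseteq[n]$ is
$$\big(\sigma_0,\ (\sigma_i)_{i\in B},\ (M_i)_{i\notin B}\big).$$
Honest users receive nothing after the setup. So the view determines all that the coalition and the server can obtain by deviating from the protocol. Coalitions and sets of silent users are fixed before the setup.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private against $\beta$-coalitions* for a class of tests if the following holds. For every $B$ with $|B|\le\beta n$, every two datasets that differ at one user outside $B$, and every test $E$ in the class, the two views $V,V'$ satisfy
$$\Pr[E(V)=1]\le e^\epsilon\Pr[E(V')=1]+\delta .$$
It is *computationally $\epsilon$-private* against $\beta$-coalitions if, for every such $B$, the view is computationally indistinguishable from the output of an $\epsilon$-differentially private algorithm [MPRV09].

Indistinguishability and one-wayness refer to circuits of size $\mathrm{poly}(\lambda)$. The second notion implies the first for polynomial-size tests, with negligible $\delta$. In statements about efficient protocols, all parameters and their inverses are at most $\mathrm{poly}(\lambda)$, and numbers have polynomially many bits.

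**Statistical queries:** Let $P$ be a distribution over $Z$. A valid answer to a statistical query $h\colon Z\to[-1,1]$ with tolerance $\tau$ is any number within $\tau$ of $\mathbb E_Ph$ [Kea98]. An oracle may be randomized and may depend on the queries so far, but not on coins that the algorithm has yet to use.

We work with one-bit answers. A valid answer to a *sign query* $h$ with tolerance $\tau$ is any $u\in\{\pm1\}$ with $u\,\mathbb E_Ph\ge-\tau$. A statistical query of tolerance $\tau$ is answered by binary search, using $\lceil\log_2(2/\tau)\rceil$ sign queries of the form $(h-\theta)/2$ with tolerance $\tau/4$.

### 2.2 Cryptographic Tools

**Garbled circuits:** If one-way functions exist, then a circuit $C$ with input in $\{\pm1\}^k$ can be efficiently turned into a garbled circuit $\tilde C$ and labels $L_s^{b}\in\{0,1\}^\lambda$, for $s\in[k]$ and $b\in\{\pm1\}$, with two properties [Yao86, BHR12]:

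- $C(u)$ can be computed efficiently from $(\tilde C,(L_s^{u_s})_s)$.
- For every fixed $C$ and $u$, the tuple $(\tilde C,(L_s^{u_s})_s)$ is computationally indistinguishable from $\mathrm{Sim}(C(u))$. The simulator $\mathrm{Sim}$ is efficient, and is also given only the size and input length of $C$.

**Secret sharing:** We regard labels as elements of the field $\mathbb F$ with $2^\lambda$ elements. Shamir's scheme with threshold $Q$ splits a secret into $m<2^\lambda$ shares [Sha79]. Any $Q$ shares determine the secret, and the distribution of fewer than $Q$ shares does not depend on it.

**Computation with a trusted setup:** The next result is needed only for Theorem 4.

**Theorem 5** ([BGI+14], full robustness for the class of all functions). *Let $Z,\Omega$ be finite. There is a one-message protocol whose setup takes an arbitrary function $\Phi\colon Z^n\to\Omega$ and whose server outputs $\Phi(z_1,\dots,z_n)$. For every $B$, the distribution of the view depends only on the residual function $z_B\mapsto\Phi(z_B,z_{[n]\setminus B})$.*

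### 2.3 Distributions with Matching Moments

For a distribution $P$ on $\{\pm1\}^k$ write $\hat P(S)=\mathbb E_{v\sim P}\prod_{i\in S}v_i$. Let $-P$ be the law of $-v$.

**Lemma 1** ([DF20], Lemma 1 with $r=5/6$). *There are constants $c_0,\gamma_*>0$ such that, for all $0<\gamma_0\le\gamma_*$ and $d_0=\lceil\gamma_0^{-7/3}\rceil$, there are distributions $P_+,P_-$ on $\{\pm1\}^{d_0}$ with:*

1. *$d_{\rm TV}(P_+,-P_-)\le1/200$;*
2. *$\sum_iv_i\ge c_0\gamma_0d_0$ for every $v$ in the support of $P_+$;*
3. *$|\hat P_+(S)-\hat P_-(S)|\le\omega:=\exp(-c_0\gamma_0^{-1/3})$ for every $S$.*

## 3 Proof of Theorem 1

By binary search, Theorem 1 follows from its version for sign queries.

**Theorem 6.** *Let $\mathcal A$ be an efficient algorithm that makes $T$ sign queries of tolerance $\tau$. Put*
$$\kappa=\frac\epsilon4,\qquad \beta=\frac{\kappa\tau\zeta}{32T},\qquad m\ge\max\Big\{\frac{3\lambda}{\beta},\frac{8\lambda}{\kappa^2\tau^2}\Big\}.$$
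*If one-way functions exist, then both conclusions of Theorem 1 hold with $n=mT$ users, for all large $\lambda$.*

### 3.1 Outline

Consider first an interactive protocol with $T$ groups of $m$ users. Group $t$ learns the earlier answers $u_1,\dots,u_{t-1}$, works out the next query, and votes on its sign by randomized response. We let the server conduct these votes offline by giving it a garbled circuit for each user.

Garbling is secure only if the server gets at most one label of each input wire. Suppose a group has at most $f$ corrupt members. They can support both answers, while each honest member supports only one. So the total support is at most $m+f$, and we choose two quorum sizes whose sum is $m+f+1$. Once the answer of one group is unique, the circuits of the next group can be evaluated on only one input. Their votes are then unique as well, and the argument repeats.

### 3.2 Proof of Theorem 6

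Let $f=\lfloor2\beta m\rfloor$ and $W=\kappa\tau m/4$.

**Setup.** The public string determines the coins of $\mathcal A$ and a uniformly random partition of the users into groups $G_1,\dots,G_T$ of size $m$. It also determines independent thresholds $\theta_t$, each uniform among the integers in $[m/2-W,m/2+W]$. The quorum sizes are
$$Q_t^{+}=\theta_t+f+1,\qquad Q_t^{-}=m-\theta_t .$$
Both lie between $1$ and $m$. For $j\in G_s$ and $i\in G_t$ with $s<t$, the key of the pair consists of two uniform pads $p_{j,i}^{+},p_{j,i}^{-}\in\mathbb F$.

Write $h_t^{u}$ for the query that $\mathcal A$ makes after receiving $u_1,\dots,u_{t-1}$.

**User $i\in G_t$.**

1. Draw $U_i$ uniformly from $[-1,1]$. Build the circuit $C_i$ that, on input $(u_1,\dots,u_{t-1})$, computes the vote
$$V_i=\operatorname{sign}\big(\kappa h_t^u(z_i)-U_i\big)$$
and outputs $V_i$ together with the pads $p_{i,k}^{V_i}$ for all users $k$ in later groups. Pad $C_i$ to a public size.
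2. Garble $C_i$, obtaining $\tilde C_i$ and labels $L_{i,s}^b$ for $s<t$ and $b\in\{\pm1\}$.
3. Share each $L_{i,s}^b$ with threshold $Q_s^b$, obtaining shares $(e_{j,i}^b)_{j\in G_s}$.
4. Send $\tilde C_i$ and all the masked shares $e_{j,i}^b+p_{j,i}^b$.

Over the choice of $U_i$, for each fixed $u$ and $b$ we have
$$\Pr[V_i=b]=\tfrac12\big(1+b\kappa h_t^u(z_i)\big).\tag{1}$$

**Server.** For $t=1,\dots,T$, evaluate the circuits received from $G_t$. If some value $b$ has at least $Q_t^b$ votes, set $u_t=b$. Otherwise abort. The votes for $u_t$ come with pads that unmask at least $Q_t^{u_t}$ shares of $L_{i,t}^{u_t}$, for every later user $i$ who sent a message. So the server can evaluate the next group. At the end it returns the output of $\mathcal A$ on the answers $u_1,\dots,u_T$.

All steps take polynomial time. Theorem 6 follows from the next two lemmas.

**Lemma 2.** *Suppose the data are i.i.d. and at most $\beta n$ users are silent. With probability at least $1-\zeta$, the server does not abort and all its answers are valid.*

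**Lemma 3.** *The protocol is computationally $\epsilon$-private against $\beta$-coalitions.*

To obtain the oracle in Theorem 1, answer as the server does until the first abort or invalid answer, and use the true signs from that query on. This oracle is always valid, and it sees the coins of $\mathcal A$ only through the queries asked. ∎

Both lemmas use the same observation. A fixed set of at most $\beta n$ users meets each group in a hypergeometric number of users, with mean at most $\beta m$. By the Chernoff bound,
$$\Pr[\text{some group contains more than } f \text{ of them}]\le Te^{-\beta m/3}\le Te^{-\lambda}.\tag{2}$$

### 3.3 Proof of Lemma 2

By (2) we may fix a partition with at most $f$ silent users in each group. Condition on the execution before step $t$, and let $\mu=\mathbb E_Ph_t^u$. Let $N^+$ and $N^-$ count the votes received from $G_t$. They are independent of $\theta_t$, and $N^++N^-\ge m-f$.

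An abort means that $N^+\le\theta_t+f$ and $N^-\le m-\theta_t-1$. Hence
$$\theta_t-f+1\le N^+\le\theta_t+f .$$
At most $2f$ values of $\theta_t$ satisfy this, out of at least $W$. So the probability of an abort at step $t$ is at most
$$2f/W\le16\beta/(\kappa\tau)=\zeta/(2T).$$

Next let $N$ count all positive votes in $G_t$, including those the silent users would have cast. By (1), it is binomial with mean $m(1+\kappa\mu)/2$. By Hoeffding's inequality, it is within $W$ of its mean except with probability $2e^{-2W^2/m}\le2e^{-\lambda}$. Suppose that it is.

- If $u_t=+1$, then $N\ge\theta_t\ge m/2-W$, so $\mu\ge-4W/(\kappa m)=-\tau$.
- If $u_t=-1$, then $N\le\theta_t\le m/2+W$, so $\mu\le\tau$.

In both cases the answer is valid. The total failure probability is at most $\zeta/2+3Te^{-\lambda}\le\zeta$. ∎

### 3.4 Proof of Lemma 3

Fix a coalition $B$ and an arbitrary dataset. By (2), except with negligible probability each group contains at most $f$ members of $B$. This event does not depend on the data, and the simulator outputs $\bot$ if it fails. Fix a public string for which it holds, and fix the values $U_i$.

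**The execution path.** We define $u_1,\dots,u_T$ and the honest votes by induction. Given $u_1,\dots,u_{t-1}$, let $V_j$ be the vote of the honest user $j\in G_t$ on this input, and put
$$A_t^b=(G_t\cap B)\cup\{j\in G_t\setminus B: V_j=b\}.$$
Then $|A_t^+|+|A_t^-|\le m+f<Q_t^++Q_t^-$. Set $u_t=-1$ if $|A_t^-|\ge Q_t^-$, and $u_t=+1$ otherwise. In either case,
$$|A_t^{-u_t}|<Q_t^{-u_t}.\tag{3}$$
The path is defined even if the server would abort. It does not depend on the pads or on the randomness used for garbling and sharing.

**Simulated messages.** The simulated message of an honest user $i\in G_t$ is produced as follows. Run $\mathrm{Sim}\big(V_i,(p_{i,k}^{V_i})_k\big)$ to get a garbled circuit and one label for each input wire $s$. Share this label in place of $L_{i,s}^{u_s}$, and share $0$ in place of $L_{i,s}^{-u_s}$. Mask the shares as in the protocol. Note that this message does not use any of the pads $p_{i,k}^{-V_i}$.

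Let $H_t$ be the view in which the honest messages of $G_1,\dots,G_t$ are simulated and the others are real. Thus $H_0$ is the real view. We pass from $H_{t-1}$ to $H_t$ by treating the honest users $i\in G_t$ one at a time, in two steps.

First, for each $s<t$, replace the sharing of $L_{i,s}^{-u_s}$ by a sharing of $0$. This leaves the distribution unchanged. To see why, take $j\in G_s\setminus A_s^{-u_s}$. This user is honest and voted $u_s$, and her message is already simulated. Since $i$ is honest too, the pad $p_{j,i}^{-u_s}$ enters the view only through the masked share $e_{j,i}^{-u_s}+p_{j,i}^{-u_s}$. That masked share is therefore uniform and independent of everything else. The remaining shares are indexed by $A_s^{-u_s}$. By (3), there are fewer of them than the threshold.

Second, the view now uses the garbling of $C_i$ only through $(\tilde C_i,(L_{i,s}^{u_s})_s)$. Condition on all pads, which fixes $C_i$. The rest of the view can be generated efficiently from this tuple. So replacing the tuple by $\mathrm{Sim}(C_i(u))$ is undetectable.

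There are at most $n$ such replacements, so $H_0$ and $H_T$ are computationally indistinguishable.

**Privacy of the simulation.** Now let the $U_i$ be random again. The view $H_T$ is a randomized function of the public string and the honest votes. By (1), the probability of a given sequence of votes is
$$\prod_{t}\ \prod_{j\in G_t\setminus B}\tfrac12\big(1+V_j\kappa h_t^u(z_j)\big),$$
where $u$ is determined by that sequence. Changing one data point changes one factor, by a ratio of at most $(1+\kappa)/(1-\kappa)\le e^\epsilon$. So $H_T$ is $\epsilon$-differentially private. ∎

The randomness of the public string was used only through (2). Privacy against any $\beta n/T\le f$ users therefore holds even if the server chooses that string.

## 4 Learning large-margin halfspaces

Theorem 2 follows from Theorem 6 and the next lemma, with $\alpha=\zeta=1/8$. Smaller values give any inverse-polynomial error.

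**Lemma 4.** *Let $\alpha\in(0,1/2)$ and $\eta=\alpha\gamma/4$. There is an efficient algorithm that makes $T=\lceil\eta^{-2}\rceil$ sign queries of tolerance $\Omega(\eta/\sqrt{\log(1/\eta)})$. On every distribution with margin $\gamma$, it outputs a halfspace with expected error at most $\alpha$.*

*Proof.* Write $z=yx/\|x\|_2$. Let $\phi(a)$ equal $\frac12-a$ for $a\le0$, $\frac12(1-a)^2$ for $0\le a\le1$, and $0$ for $a\ge1$. Define
$$F(w)=\mathbb E\,\phi(\langle w,z\rangle),\qquad g(w)=-\nabla F(w)=\mathbb E[-\phi'(\langle w,z\rangle)z].$$
The weight $-\phi'$ is nonnegative and equals $1$ on misclassified points. Hence
$$\|g(w)\|_2\ge\langle g(w),w^*\rangle\ge\gamma\,\mathrm{err}(w).\tag{4}$$

Put $\Lambda=\sqrt{2\ln(32/\eta^2)}$, $\tau=\eta/(4\Lambda)$ and $w_1=0$. At step $t$, draw $\xi$ uniformly from $\{\pm1\}^d$ and ask
$$h(z)=-\phi'(\langle w_t,z\rangle)\cdot\mathrm{clip}_{[-1,1]}\big(\langle\xi,z\rangle/\Lambda\big).$$
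On answer $u$, set $w_{t+1}=w_t+\eta u\xi$. Output $w_t$ for a uniformly random $t\in[T]$.

Condition on the past, and write $g=g(w_t)$ and $r(\xi)=|\Lambda\mathbb E_zh-\langle g,\xi\rangle|$. The Cauchy–Schwarz and Hoeffding inequalities give
$$\mathbb E_\xi\, r(\xi)\le\mathbb E_{z,\xi}\big[|\langle\xi,z\rangle|\,\mathbf 1\{|\langle\xi,z\rangle|>\Lambda\}\big]\le\sqrt{2e^{-\Lambda^2/2}}=\eta/4 .$$
A valid answer satisfies $u\,\mathbb E_zh\ge|\mathbb E_zh|-2\tau$. Therefore
$$u\langle g,\xi\rangle\ge|\langle g,\xi\rangle|-2r(\xi)-2\Lambda\tau .$$
By Khintchine's inequality, the expectation of the right side is at least $\|g\|_2/\sqrt2-\eta$. Since $\phi'$ is $1$-Lipschitz and $\mathbb E_\xi\langle\xi,z\rangle^2=1$,
$$\mathbb E\,F(w_{t+1})\le F(w_t)-\eta\|g\|_2/\sqrt2+\tfrac32\eta^2 .$$
Sum over $t$, using $F(0)=1/2$ and $F\ge0$. This gives $\frac1T\sum_t\mathbb E\|g(w_t)\|_2\le2\sqrt2\,\eta$, and (4) completes the proof. ∎

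## 5 Lower bound for large coalitions

We prove Theorem 3.

**The instance.** Let $\ell=\lceil10/\beta\rceil$ and $\gamma_0=\sqrt{2\ell}\,\gamma/c_0$. For large $C$, the assumption $\beta\ge C\gamma^2$ gives $\gamma_0\le\gamma_*$, so Lemma 1 applies. Also $2\ell d_0\le C\gamma^{-7/3}\le d$.

We first recall the pair of distributions from [DF20]. Draw a uniform label $y$ and independent $v_+\sim P_+$ and $v_-\sim P_-$. Let $D_0$ be the law of $(y(v_+,v_-),y)$, and let $D_1$ be the law of $(y(v_-,v_+),y)$. For $a\in\{\pm1\}^{2d_0}$, obtain $D_{a,b}$ from $D_b$ by replacing the point $v$ with the coordinatewise product $a\circ v$.

Negating the label in $D_1$ gives the law of $(y(-v_-,-v_+),y)$. By item 1 of Lemma 1, this is within $1/100$ of $D_0$. So every hypothesis $h$ satisfies
$$\mathrm{err}_{D_{a,0}}(h)+\mathrm{err}_{D_{a,1}}(h)\ge0.99.\tag{5}$$
Let $D_b^y$ be the law of the point given the label $y$. Fourier coefficients multiply over independent halves, so item 3 gives
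$$|\hat D_0^y(S)-\hat D_1^y(S)|\le2\omega\quad\text{for all }S,y.\tag{6}$$

Now take $\ell$ disjoint blocks of $2d_0$ coordinates, with independent uniform parameters $(a_j,b_j)$. An example is drawn by choosing a uniform block $j$, sampling that block and the label from $D_{a_j,b_j}$, and setting all other coordinates to zero.

Let $w$ equal $a_j$ on the half of block $j$ that holds $v_+$, for every $j$, and let it be zero elsewhere. Then $y\langle w,x\rangle\ge c_0\gamma_0d_0$, while $\|w\|_2\|x\|_2=\sqrt{2\ell}\,d_0$. So the distribution has margin $\gamma$.

**Isolating one user.** Averaged over the parameters, the expected error on some block is at most $1/4$. Write $(a,b)$ for the parameters of that block. Let $J$ be the bit indicating that the output hypothesis errs on a fresh example from $D_{a,0}$, placed in that block. By (5),
$$\mathbb E[J\mid b=1]-\mathbb E[J\mid b=0]\ge0.99-2\cdot\tfrac14=0.49.$$

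Let $I$ be the set of users whose examples fall in this block. By Markov's inequality, $\Pr[|I|>\beta n]\le1/10$. The set $I$ and the data outside $I$ are independent of $(a,b)$. So we can fix them in such a way that $|I|\le\beta n$ and the difference above is at least $1/3$.

Switch the users of $I$ from $D_{a,0}$ to $D_{a,1}$ one at a time. The switch of some user $i$ raises $\mathbb EJ$ by at least $4\rho$, where $\rho=1/(12n)$.

Let $\mathcal V(x,y)$ be the distribution of the view of the coalition $I\setminus\{i\}$ when user $i$ holds $(x,y)$. *This distribution does not depend on $a$*, since all other honest data have been fixed. Given a view $V$ and any $a$, the coalition can finish the experiment on its own:

1. Sample its members' data as prescribed by the hybrid.
2. Compute their messages from their secrets.
3. Run the server and compute $J$.

Let $\pi(a,V)$ be the probability that this produces $J=1$. Define
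$$\Gamma(V,x,y)=\mathbb E_{v\sim D_1^y}\,\pi(x\circ v,V)-\mathbb E_{v\sim D_0^y}\,\pi(x\circ v,V).$$
If $a$ is uniform, then $x=a\circ v$ is uniform and independent of $(v,y)$, and $a=x\circ v$. So the choice of $i$ says that, for uniform $(x,y)$,
$$\mathbb E_{x,y}\ \mathbb E_{V\sim\mathcal V(x,y)}\ \Gamma(V,x,y)\ge4\rho.\tag{7}$$

For fixed $V$ and $y$, the function $\Gamma(V,\cdot,y)$ is the convolution of $\pi(\cdot,V)$ with $D_1^y-D_0^y$. Parseval's identity and (6) give
$$\mathbb E_x\,\Gamma(V,x,y)^2\le4\omega^2.\tag{8}$$

**An efficient test.** Let $\tilde\Gamma\in[-1,1]$ be the empirical estimate of $\Gamma(V,x,y)$ from $N=\lceil2\rho^{-2}\ln(6/\rho)\rceil$ independent pairs of completions. Let the test $E_{x,y}(V)$ accept if $\tilde\Gamma\ge2\rho$.

Once its samples and coins are fixed, this test is a circuit of size $O(Ns)\le Csn^3$. Here we take $s\ge nd$, the length of the data. By averaging, the privacy inequality applies to $E_{x,y}$.

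Take $(x,y)$ uniform. If $V\sim\mathcal V(x,y)$, then (7) and $\tilde\Gamma\le1$ show that the test accepts with probability at least $2\rho$. If instead $V\sim\mathcal V(z_0)$ for a fixed example $z_0$, then $V$ is independent of $(x,y)$. By (8), Markov's inequality and Hoeffding's inequality, the test then accepts with probability at most
$$4\omega^2/\rho^2+e^{-N\rho^2/2}\le4\omega^2/\rho^2+\rho/6 .$$

Apply privacy for each $(x,y)$, with $\delta=\rho/2$, and average. We get
$$2\rho\le e\,(4\omega^2/\rho^2+\rho/6)+\rho/2 .$$
Hence $\rho^3\le11\omega^2$, so $n\ge\omega^{-2/3}/27$. Since $\gamma_0=O(\gamma/\sqrt\beta)$, this is the claimed bound. ∎

## 6 A protocol at the threshold

To prove Theorem 4, we give a learner whose entire residual function is private.

**Lemma 5.** *Let $\mathcal H$ be a finite class, and let $L_S(h)$ count the mistakes of $h$ on $S$. Let $(g_h)_{h\in\mathcal H}$ be independent exponential variables with mean $1$, let $\nu>0$, and put*
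$$\Phi(S)=\arg\max_h\big(g_h-\nu L_S(h)\big).$$
*Set $\Delta=\nu\beta n$ and $K=\lceil e^\Delta\ln(1/\delta)\rceil$. For every $B$ with $|B|\le\beta n$, the residual function of $\Phi$ is $(2\nu K,\delta)$-differentially private in the honest data.*

*Proof.* Let $L$ count mistakes on the honest data, and put $Y_h=g_h-\nu L(h)$. Define the window
$$\mathcal W=\{h:Y_h\ge\max Y-\Delta\}.$$
The coalition's inputs lower each score by an amount in $[0,\Delta]$. So the residual function is determined by $\mathcal W$ and the gaps $(\max Y-Y_h)_{h\in\mathcal W}$. It suffices to show that releasing these is private.

We first bound the size of the window. We may assume $|\mathcal H|>K$. Condition on which $K$ hypotheses have the largest scores, and on all the other scores. Let $t$ be the largest of those other scores. The top $K$ scores are then independent, each conditioned to exceed $t$. By memorylessness, each exceeds $t+\Delta$ with probability at least $e^{-\Delta}$. If any of them does, then $|\mathcal W|\le K$. Thus
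$$\Pr[|\mathcal W|>K]\le(1-e^{-\Delta})^K\le\delta .$$

Now let $L'$ count mistakes on a neighboring dataset, and fix a set $A$ with $|A|\le K$. On the event $\mathcal W=A$, translate $g_h$ by $\nu(1+L'(h)-L(h))\in[0,2\nu]$ for each $h\in A$, and replace $L$ by $L'$. Scores in $A$ rise by exactly $\nu$, and all others rise by at most $\nu$. So the window and its gaps are unchanged. The translation reduces the density by a factor of at most $e^{2\nu K}$. Summing over $A$ proves the lemma. ∎

*Proof of Theorem 4.* Let $k=\lceil8\pi/\gamma^2\rceil$. The setup draws standard Gaussian vectors $\xi_1,\dots,\xi_k$ and publishes the class
$$\mathcal H=\Big\{x\mapsto\operatorname{sign}\sum_{j}u_j\langle\xi_j,x\rangle\ :\ u\in\{\pm1\}^k\Big\}.$$
Take $u_j=\operatorname{sign}\langle\xi_j,w^*\rangle$. For each example in the support, the $k$ terms $yu_j\langle\xi_j,x\rangle/\|x\|_2$ are independent, with mean at least $\sqrt{2/\pi}\,\gamma$ and variance at most $1$. By Chebyshev's inequality, this hypothesis has expected error at most $\pi/(2k\gamma^2)\le1/16$.

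Set $\nu=16(k+1)/n$. Then $\Delta=16\beta(k+1)$ and $K$ do not depend on $n$, so we may take $n=\lceil32(k+1)K/\epsilon\rceil$. The setup secretly draws $(g_h)$ and applies Theorem 5 to $\Phi$. Since $2\nu K\le\epsilon$, Lemma 5 gives privacy.

For accuracy, $\mathbb E\max_hg_h\le k+1$. So the expected empirical error of the output is at most $1/16+(k+1)/(\nu n)=1/8$. The expected maximum gap between true and empirical error over $\mathcal H$ is at most $\sqrt{\ln(2|\mathcal H|)/(2n)}\le1/8$. The expected error is therefore at most $1/4$. ∎

## 7 Implications for secure aggregation

In a one-round aggregation protocol there are no secret keys. Users send elements of a finite abelian group, and the server receives their sum. A coalition sees the public string and the sum of the honest messages.

**Corollary 1.** *Theorems 1, 2 and 3 hold for one-round aggregation protocols.*

*Proof.* For Theorems 1 and 2, give each garbled circuit its own coordinates, and add one coordinate in $\mathbb F$ for each triple $(j,i,b)$. User $j$ chooses $p_{j,i}^b$ herself and puts it in that coordinate. User $i$ puts $e_{j,i}^b$ there. If both users participate, the sum is the masked share, so the server runs as before.

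In the sum of the honest messages, that coordinate holds the masked share if both users are honest. Otherwise it holds the pad, the share, or zero. In each of these cases one of the two users is corrupt, so the value can be computed from the view in the pairwise-key protocol. Lemma 3 therefore gives privacy.

The proof of Theorem 3 uses only the fact that the coalition can reconstruct the server's input from its view and its own messages. This is also true for a sum. ∎
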